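\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\corrdp}{\textsf{CorrDP}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ren}{\mathrm D_\alpha}
\newcommand{\Reg}{\mathrm{Reg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Minimax Rates for DP-ERM under Feature Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
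\maketitle

\begin{abstract}
The {\corrdp} framework of Wang, Zhang and Cummings gives privacy budget $\epsilon$ to $m_s$ sensitive features and budget $\epsilon/t_j$ to an insensitive feature $j$, where $t_j$ measures its correlation with the sensitive ones in total variation. For convex empirical risk minimization, their algorithm has excess risk $\tilde O\big(\sqrt{(m_s+\sum_jt_j)\log(1/\delta)}/(n\epsilon)\big)$. We improve this bound in both of their neighboring models. When one insensitive feature changes at a time, we obtain
\[
O\Big(\frac1{n\epsilon}\sqrt{m_s\log(1/\delta)+\textstyle\sum_jt_j^2e^{-c\epsilon/t_j}}\Big).
\]
Thus correlations enter quadratically, carry no factor $\log(1/\delta)$, and become exponentially cheap below the level $\epsilon$. When all $m_u$ insensitive features may change together at distance $t$, the sum is replaced by $m_u(t^2\log(1/\delta)+t\epsilon)$. Under mild conditions on $n$ and $\delta$, we prove lower bounds that match up to constant factors and the value of $c$. The algorithm samples blocks of coordinates at decreasing temperatures from randomly tilted objectives, and does not need the loss to be smooth.
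\end{abstract}

\section{Introduction}

The features of a personal record rarely need equal protection. Yet a feature that is harmless by itself can reveal a sensitive one through correlation, so declaring it public is unsafe. Wang, Zhang and Cummings \cite{WZC} proposed {\corrdp} as a middle course. It relaxes differential privacy (DP, \cite{DMNS}) by dividing the budget of an insensitive change by the total variation (TV) distance that the change induces on the sensitive features.

Their main application is empirical risk minimization (ERM). With $n$ records and $m$ features, standard DP costs excess risk $\tilde\Theta(\sqrt m/(n\epsilon))$ \cite{BST}. Write $\Lambda=\log(1/\delta)$, and let $t_j$ be the distance attached to insensitive feature $j$. The noisy gradient method of \cite{WZC} has excess risk
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\sqrt{(m_s+\sum_jt_j)\Lambda}}{n\epsilon}\Big).
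\end{equation}
(This corrects the printed form of their Theorem 3.9; see Remark~\ref{rem:printed}.) Their lower bound has $m_s+\max_kk\,t_{(k)}^2$ under the root, where $t_{(k)}$ is the $k$-th largest distance. The two bounds can differ by a power of $m$. This leaves two questions. (1) What does a correlated feature really cost? (2) Does the answer depend on whether insensitive features change one at a time or together?

\paragraph{Contributions.} We answer both questions for general convex losses.
\begin{enumerate}
\item \textbf{A Faster Rate for Single-Feature Changes:} We replace $\Lambda\sum_jt_j$ in \eqref{eq:old} by $\sum_jt_j^2e^{-c\epsilon/t_j}$ and remove the hidden logarithms (Theorem~\ref{thm:utility}). All features with $t_j\le c\epsilon/\log m$ together cost no more than one sensitive feature. The gain over \eqref{eq:old} can be of order $\sqrt{m/\log m}$.
\item \textbf{The Rate for Joint Changes:} When $m_u$ insensitive features may change together at distance $t$, we replace $\Lambda m_ut$ by $m_u(t^2\Lambda+t\epsilon)$.
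\item \textbf{Matching Lower Bounds:} Every term of both rates is necessary (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). In particular, the term linear in $t$ is unavoidable for joint changes, so the two models are polynomially separated.
\end{enumerate}

\subsection{Related work}

\textbf{Relaxations of DP.} The closest work is \cite{WZC}, whose definitions we use. Single-feature changes give a heterogeneous form of per-attribute DP, for which Ghazi, Kumar, Manurangsi and Steinke \cite{GKMS} study query release, histograms and halfspaces. Ghazi et al.\ \cite{GKKMMZ} treat convex ERM when the insensitive features are public and the sensitive domain is finite, with rates of order $(n\epsilon)^{-1/2}$ up to logarithms. Recent work settles convex optimization under local label DP \cite{Chua} and allocates budgets across attributes in metric DP \cite{LOQ}. To our knowledge, \eqref{eq:old} is the best earlier bound for our problem.

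\textbf{Mechanisms for DP-ERM.} Non-isotropic Gaussian gradient noise is used in \cite{ADFJT,WZC}. A Gaussian mechanism with a large budget $\epsilon/t_j$ still needs variance of order $t_j/\epsilon$ \cite{BW}, which is why we use a different method. For a single real-valued query, the staircase mechanism has error exponentially small in the budget \cite{GV}. We obtain the same behavior for optimization problems that couple all the coordinates. We build on the exponential mechanism \cite{MT}, its regularized version \cite{GLL,GTU}, and the random linear term of objective perturbation \cite{CMS}. Noise with polynomial tails appears in \cite{NRS}, and Gibbs measures with several temperatures appear, without privacy, in \cite{AA}. Our concentration lemma adapts an argument of Maurey \cite{Maurey}.

\textbf{Lower Bounds.} We use fingerprinting and tracing \cite{BUV,DSSUV}, with the record-copying device of Steinke and Ullman \cite{SU} for the factor $\Lambda$. Random sign vectors as hard public queries appear in \cite{HT,De}.

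\section{CorrDP: setup and mechanisms}

A record is a pair $(x,y)$, with features $x\in\cX\subseteq\R^m$ and a label $y$ from an arbitrary set. The indices $[m]$ split into $m_s\ge1$ sensitive features $\cS$ and $m_u\ge1$ insensitive features $\cU$. Norms are Euclidean unless marked otherwise, and $c,C$ are positive universal constants. We assume $0<\epsilon\le\Lambda$. For larger $\epsilon$, our upper bounds apply after decreasing $\delta$ to $e^{-\epsilon}$.

\begin{definition}[Neighboring Models]
Neighboring databases $\cD,\cD'$ differ in one record, and only in the features of that record indexed by an \emph{admissible} set $J$. In the \emph{joint model}, the admissible sets are $\cS$ and $\cU$. In the \emph{single-feature model}, they are $\cS$ and the singletons $\{j\}$, $j\in\cU$.
\end{definition}

The joint model is Assumption 3.1 of \cite{WZC}. The single-feature model is that of their Remark 3.8, and is the one in which their distances vary with the feature.

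\begin{definition}[{\corrdp} \cite{WZC}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-{\corrdp} for a distance $d$ if
\[
\PP(\mathcal A(\cD)\in E)\le e^{\epsilon/d(\cD,\cD')}\,\PP(\mathcal A(\cD')\in E)+\delta
\]
for all events $E$ and all neighbors with $d(\cD,\cD')>0$. Sensitive changes have $d=1$. For a feature distribution $\PP$ and a change from $x$ to $x'$, the TV choice of distance is
$d=\max_{I\subseteq[m]}TV(\PP_{X^\cS\mid x^I},\PP_{X^\cS\mid x'^I})$.
\end{definition}

In the joint model, $t\in[0,1]$ is a known upper bound on $d$ for insensitive changes. In the single-feature model, $t_j\in[0,1]$ is a known upper bound on $d$ for changes of feature $j$. This is the role that $TV(j)$ plays in the privacy proof of \cite{WZC}. Put $\epsilon_\cU=\epsilon/t$ and $\epsilon_j=\epsilon/t_j$, with $\epsilon/0=\infty$.

\subsection{The Partial Gibbs Mechanism}

Our basic mechanism releases some coordinates and minimizes over the others.

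\begin{definition}[Partial Gibbs Mechanism]
Let $K$ be a nonempty compact convex set of points $z=(u,v)$. For continuous $V:K\to\R$, put
\[
V^\flat(u)=\min\{V(u,v):(u,v)\in K\},\qquad Z(V)=\int e^{-V^\flat(u)}\,du,\qquad \pi_V=e^{-V^\flat}/Z(V).
\]
The integral is over the projection of $K$ to the $u$-coordinates, with Lebesgue measure on its affine hull (unit mass if this is a point). The mechanism outputs $u\sim\pi_V$.
\end{definition}

We also tilt $V$ by a random multiple of a coordinate. The multiple has one of two laws on $\mathbb Z$: $\mathrm{Geo}(\eta)$, with mass proportional to $\eta^{|b|}$, or $\mathrm{Pow}$, with mass proportional to $(1+|b|)^{-4}$. Let $\Ren(P\|P')=\frac1{\alpha-1}\log\E_P(dP/dP')^{\alpha-1}$ denote the R\'enyi divergence.

\begin{theorem}[Partial Gibbs Guarantees]\label{thm:gibbs}
Let $V,V'$ be continuous and $1$-strongly convex on $K$, and let $g=V'-V$.
\begin{enumerate}
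\item[(a)] If $g$ is $\kappa$-Lipschitz, then $\Ren(\pi_V\|\pi_{V'})\le\alpha\kappa^2$ for all $\alpha>1$.
\end{enumerate}
Now let $w=w(z)$ be any one coordinate of $z$, let $\alpha\ge2$ and $0\le\gamma\le\kappa$, and suppose that
\begin{equation}\label{eq:aniso}
|g(z)-g(z')|\le\kappa|w(z)-w(z')|+\gamma\|z-z'\|\qquad(z,z'\in K).
\end{equation}
For a law $\nu$ on $\mathbb Z$, put $\pi_\nu=\sum_b\nu(b)\pi_{V-bw}$ and $\pi'_\nu=\sum_b\nu(b)\pi_{V'-bw}$.
\begin{enumerate}
\item[(b)] If $\kappa\le1$ and $\nu=\mathrm{Geo}(\eta)$ with $0<\eta<1$, then $\Ren(\pi_\nu\|\pi'_\nu)\le\kappa(11+2\log(1/\eta))+\alpha\gamma^2$.
\item[(c)] If $\kappa$ is a positive integer and $\nu=\mathrm{Pow}$, then $\Ren(\pi_\nu\|\pi'_\nu)\le9\log\kappa+25+4\alpha\gamma^2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:gibbs} for the proof. In (b) and (c), the order $\alpha$ multiplies only $\gamma^2$. This will remove the factor $\Lambda$ from the insensitive features. The logarithmic dependence on $\kappa$ in (c) will give the exponential decay.

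\section{{\corrdp} ERM}

For $\cD=\{(x_i,y_i)\}_{i\in[n]}$, let $F(\theta,\cD)=\frac1n\sum_i\ell(\theta;(x_i,y_i))$. The utility gap is $R(\theta)=F(\theta,\cD)-\min_\Theta F(\cdot,\cD)$.

\begin{assumption}[Convexity and Bounded Parameters]\label{asp:convex}
The set $\Theta\subseteq\R^m$ is compact and convex, with $\|\theta\|\le D$ on $\Theta$. Each $\ell(\cdot;(x,y))$ is continuous and convex on $\Theta$.
\end{assumption}

\begin{assumption}[Block Sensitivity]\label{asp:block}
If $x,x'$ differ only on an admissible set $J$, then $g=\ell(\cdot;(x',y))-\ell(\cdot;(x,y))$ satisfies
\[
|g(\theta)-g(\theta')|\le G\big(\|\theta_J-\theta'_J\|+\sqrt{|J|/m}\,\|\theta-\theta'\|\big)\qquad(\theta,\theta'\in\Theta).
\]
\end{assumption}

\begin{example}[The Losses of \cite{WZC}]\label{ex:wzc}
Assumptions 3.2--3.4 of \cite{WZC} ask for an $L$-Lipschitz loss, $\|x\|\le B$, $\|\theta\|\le D$, and
\[
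|\partial_ig|\le C_1L|x^{(i)}-x'^{(i)}|+\frac{C_2L}m\sum_{j\ne i}|x^{(j)}-x'^{(j)}|.
\]
Since $\|x-x'\|\le2B$ and $\|x-x'\|_1\le2B\sqrt{|J|}$, every vector $h$ satisfies
\[
|\langle\nabla g,h\rangle|\le2C_1LB\|h_J\|+2C_2LB\sqrt{|J|}\,\|h\|_1/m.
\]
As $\|h\|_1\le\sqrt m\|h\|$, Assumption~\ref{asp:block} holds with $G=2LB\max\{C_1,C_2\}$.
\end{example}

\subsection{{\corrdp}-Gibbs Algorithm and Guarantees}

A \emph{schedule} consists of an ordered partition of $[m]$ into blocks $I_q$, scales $\kappa_q>0$, and random tilts $b^q\in\R^m$ drawn independently of the data. Its cost is
\[
W=\sum_q\kappa_q^{-2}\big(|I_q|+\E\|b^q\|^2\big).
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} {\corrdp}-Gibbs
\smallskip\hrule
\begin{enumerate}
\item Set $\lambda=\sqrt W/D$ and $H(\vartheta)=\frac{\lambda n}GF(\vartheta/\lambda,\cD)+\frac12\|\vartheta\|^2$ on $\lambda\Theta$. Draw the tilts and keep them secret.
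\item For each nonempty block $I_q$ in order, restrict $\lambda\Theta$ to the slice given by the coordinates already fixed. Fix $\vartheta_{I_q}$ by running the partial Gibbs mechanism on this slice with potential $\kappa_q^2H(\vartheta)-\kappa_q\langle b^q,\vartheta\rangle$, minimizing over all later blocks.
\item Output $\theta^{priv}=\vartheta/\lambda$.
\end{enumerate}
\hrule\medskip

In both models the first block is $\cS$, with no tilt and with scale $\kappa_\cS=\epsilon/\sqrt{200\Lambda}$.

\textbf{Joint schedule.} The second block is $\cU$, with no tilt and with
\[
\kappa_\cU^2=\min\Big\{\frac m{m_s}\kappa_\cS^2,\ \frac{\epsilon_\cU^2}{200(\Lambda+\epsilon_\cU)}\Big\}.
\]
The second entry is read as $\infty$ if $t=0$.

\textbf{Single-feature schedule.} Let $\bar\kappa$ be the largest number $2^i$, $i\in\mathbb Z$, that is at most $\kappa_\cS\sqrt{m/m_s}$. For $q\in\mathbb Z$ put
\[
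\kappa_q=\min\{\bar\kappa,2^q\}\quad(q\le0),\qquad \kappa_q=\min\{\bar\kappa,2^{2^q}\}\quad(q\ge1).
\]
Let $Q$ be the least $q$ with $\kappa_q=\bar\kappa$. The scales $\kappa_q$, $q\le Q$, are distinct powers of two. Feature $j\in\cU$ has \emph{level}
\[
r_j=\min\{Q,\lfloor\log_2(\epsilon_j/256)\rfloor\}.
\]
After $\cS$ come the blocks $I_q=\{j\in\cU:r_j=q\}$, for $q=\min_jr_j,\dots,Q$. A feature $j$ of level $r$ is tilted as follows:
\[
b^q_j\sim\mathrm{Geo}\big(\tfrac12(\kappa_q/\kappa_r)^3\big)\quad\text{for }q\le\min\{r,0\},\qquad
b^q_j=\xi_j\tilde b^q_j\quad\text{for }1\le q\le r.
\]
Here $\tilde b^q_j\sim\mathrm{Pow}$, and the switch $\xi_j\sim\mathrm{Bernoulli}(\kappa_r^{-2})$ is shared by stages $1,\dots,r$. All these draws are independent, and all other tilt entries are zero.

\begin{theorem}[Privacy Guarantee of {\corrdp}-Gibbs]\label{thm:privacy}
Under Assumptions~\ref{asp:convex} and~\ref{asp:block}, in either model, Algorithm 1 with the corresponding schedule is $(\epsilon,\delta)$-{\corrdp}.
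\end{theorem}

The proof is in Appendix~\ref{app:privacy}. Its outline is as follows. Once a coordinate is fixed, its feature affects later stages only through the small second term of Assumption~\ref{asp:block}, and the cap $\bar\kappa$ controls this effect. Until then the feature is hidden by its tilt. By Theorem~\ref{thm:gibbs}, the privacy losses of these earlier stages are dominated by a geometric series with sum $O(2^{r_j})$. The shared switch makes the tilts in stages $q\ge1$ rare, and its privacy cost is paid only once.

\begin{theorem}[Utility Guarantee of {\corrdp}-Gibbs]\label{thm:utility}
Under Assumptions~\ref{asp:convex} and~\ref{asp:block}, for every $n$ and every database,
\begin{align}
\E R(\theta^{priv})&\le\frac{CGD}{n\epsilon}\sqrt{m_s\Lambda+\sum_{j\in\cU}t_j^2\,e^{-\epsilon/(512t_j)}}&&\text{in the single-feature model,}\label{eq:single}\\
\E R(\theta^{priv})&\le\frac{CGD}{n\epsilon}\sqrt{m_s\Lambda+m_u(t^2\Lambda+t\epsilon)}&&\text{in the joint model.}\label{eq:joint}
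\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:utility}. Since later blocks are minimized over, a stage pays sampling error only for the coordinates that it releases.

\begin{corollary}[Weakly Correlated Features Are Free]
In the single-feature model with $\delta\le1/e$, let $T=\{j\in\cU:t_j>\epsilon/(512\log m)\}$. If $\sum_{j\in T}t_j^2=O(m_s\Lambda)$, then $\E R(\theta^{priv})=O(GD\sqrt{m_s\Lambda}/(n\epsilon))$.
\end{corollary}

Indeed, each feature outside $T$ contributes at most $1/m$ to the sum in \eqref{eq:single}. Bound \eqref{eq:old} gives this rate, up to logarithms, when $\sum_{j\in\cU}t_j=O(m_s)$. For example, take $m_s=\epsilon=1$ and all $t_j=1/(512\log m)$. Then \eqref{eq:old} is $\tilde O(\sqrt{m\Lambda/\log m}/n)$, while \eqref{eq:single} is $O(\sqrt\Lambda/n)$.

\begin{remark}\label{rem:printed}
Theorem 3.9 of \cite{WZC} is printed with $\min\{\sum_jt_j,m_s/4\}$ in place of the sum in \eqref{eq:old}. The minimum enters when their proof adds up noise variances that were defined with a maximum; adding them as defined gives \eqref{eq:old}. The printed bound would be $\tilde O(\sqrt{m_s\Lambda}/(n\epsilon))$ for all correlations. Theorem~\ref{thm:lower}, with all distances $1/2$ and $m_u\gg m_s$, shows that no private algorithm achieves this in either model.
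\end{remark}

\subsection{Lower Bound}

An \emph{instance} consists of a feature distribution whose TV choice of $d$ obeys the given bounds $t$ or $(t_j)$, together with a set $\Theta$ and a convex loss as in Example~\ref{ex:wzc} with $B=C_1=C_2=1$. Define
\[
R^*=\sup_{\text{instances}}\ \inf_{\mathcal A\text{ is }(\epsilon,\delta)\text{-}\corrdp}\ \sup_\cD\ \E R(\mathcal A(\cD)).
\]
Theorem~\ref{thm:utility} bounds $R^*$ with $G=2L$, and trivially $R^*\le2LD$. Write $\Lambda_p=\min\{p,\Lambda\}$.

\begin{theorem}[Lower Bounds for {\corrdp} Algorithms]\label{thm:lower}
Let $\epsilon\le1$ and $\delta\le(10n)^{-2}$, and let $t,t_j\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] In the joint model,
\[
R^*\ge cLD\min\Big\{1,\frac{\sqrt{m_s\Lambda_{m_s}+m_u(t^2\Lambda_{m_u}+t\epsilon)}}{n\epsilon}\Big\}.
\]
\item[(b)] In the single-feature model, if $n\ge2m/\epsilon$, then
\[
R^*\ge\frac{cLD}{n\epsilon}\sqrt{m_s\Lambda_{m_s}+\sum_{j\in\cU}t_j^2e^{-2\epsilon/t_j}}.
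\]
\item[(c)] In both models, if $n\ge C(m/\epsilon)^4$, then $R^*\ge cLD\sqrt{m_s\min\{m,\log n\}}/(n\epsilon)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses linear losses and feature distributions that attain the prescribed distances exactly. Part (c) shows that the logarithmic factor is needed even when there is only one sensitive feature.

\begin{corollary}[Minimax Rates]\label{cor:tight}
In the setting of Theorem~\ref{thm:lower}, suppose that either (i) $\Lambda=O(m_s)$, or (ii) $\Lambda=O(\min\{m,\log n\})$ and $n\ge C(m/\epsilon)^4$. In the joint model,
\[
R^*=\Theta\Big(LD\min\Big\{1,\frac{\sqrt{m_s\Lambda+m_u(t^2\Lambda+t\epsilon)}}{n\epsilon}\Big\}\Big).
\]
In the single-feature model with $n\ge2m/\epsilon$, we have $\Omega(\Psi_2)\le R^*\le O(\Psi_{1/512})$, where
\[
\Psi_a=\frac{LD}{n\epsilon}\sqrt{m_s\Lambda+\sum_{j\in\cU}t_j^2e^{-a\epsilon/t_j}}.
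\]
\end{corollary}

\begin{proof}
The term $m_s\Lambda$ comes from (a) or (b) under (i), and from (c) under (ii). If $m_u\le m_s$, it dominates $m_ut^2\Lambda$. Otherwise $m_u\ge m/2$, so $\Lambda=O(\Lambda_{m_u})$ and (a) supplies that term.
\end{proof}

\section{Discussion}

The cost of correlation depends on the neighboring model. Under joint changes, weak correlation has a cost linear in the distance. Under single-feature changes, its cost is exponentially small. In the range of Corollary~\ref{cor:tight}, the first rate is determined up to a constant factor, and the second up to constant factors in the risk and in $\epsilon$.

Some questions remain open. We have not determined the best constant in the exponent, and the single-feature lower bound is proved only for $n\ge2m/\epsilon$. Each stage of Algorithm 1 samples a log-concave density whose potential is the value of a convex program; we analyze exact sampling and make no claim about running time. Unlike noisy gradient descent, the algorithm uses convexity for privacy as well as utility. Finally, we take the distance bounds as known and do not treat their estimation from the data.

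\appendix
\section{Omitted Proofs}

We use three standard facts about R\'enyi divergence \cite{vEH,Mironov}.
\begin{itemize}
\item \emph{Mixing.} If $\Ren(P_b\|P'_b)\le a$ for all $b$, then the same bound holds for mixtures with common weights.
\item \emph{Composition.} Bounds on the conditional divergences of successive stages, valid for every history, add up.
\item \emph{Conversion.} If $\Ren(P\|P')\le a$, then $P(E)\le e^{a+\Lambda/(\alpha-1)}P'(E)+\delta$ for all events $E$.
\end{itemize}
We also use the Pr\'ekopa--Leindler inequality \cite{Gardner}: if nonnegative measurable functions satisfy $f(\frac{u+u'}2)^2\ge f_0(u)f_1(u')$ for all $u,u'$, then $(\int f)^2\ge\int f_0\int f_1$. The companion theorem of Pr\'ekopa says that marginals of log-concave functions are log-concave.

\subsection{Proof of Theorem~\ref{thm:gibbs}}\label{app:gibbs}

\subsubsection{Helper Lemmas}

For strongly convex $V$, let $z_V(u)\in K$ be the unique point attaining $V^\flat(u)$. For $\phi:K\to\R$, write $\E_V\phi=\int\phi(z_V(u))\pi_V(u)\,du$. Evaluating $V+\phi$ at $z_V(u)$ gives, for continuous $\phi$,
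\begin{equation}\label{eq:lift}
(V+\phi)^\flat(u)\le V^\flat(u)+\phi(z_V(u)),\qquad Z(V+\phi)\ge Z(V)\,\E_Ve^{-\phi}.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $V$ be continuous and $1$-strongly convex, and let $\phi$ be $\kappa$-Lipschitz on $K$. Then
\begin{align}
Z(V+\phi)&\le Z(V)\exp(-\E_V\phi+\kappa^2),\label{eq:Z}\\
\E_Ve^{s(\phi-\E_V\phi)}&\le e^{s^2\kappa^2}\qquad(s\in\R),\label{eq:subg}\\
\log\frac{\pi_V(u)}{\pi_{V+\phi}(u)}&\le\phi(z_V(u))-\E_V\phi+\kappa^2.\label{eq:ratio}
\end{align}
In particular, $\E_V(w-\E_Vw)^2\le2$ for every coordinate $w$.
\end{lemma}

\begin{proof}
For $z,z'\in K$ at distance $\rho$, strong convexity gives
\[
\tfrac12(V+\phi)(z)+\tfrac12(V-\phi)(z')\ge V\big(\tfrac{z+z'}2\big)+\tfrac{\rho^2}8-\tfrac{\kappa\rho}2\ge V\big(\tfrac{z+z'}2\big)-\tfrac{\kappa^2}2.
\]
Minimize over the $v$-parts of $z$ and $z'$ and apply Pr\'ekopa--Leindler in $u$. This yields
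\[
Z(V+\phi)Z(V-\phi)\le e^{\kappa^2}Z(V)^2.
\]
By \eqref{eq:lift} and Jensen's inequality, $Z(V-\phi)\ge Z(V)e^{\E_V\phi}$, which proves \eqref{eq:Z}. Applying \eqref{eq:lift} and \eqref{eq:Z} to $-s\phi$ gives \eqref{eq:subg}. The first part of \eqref{eq:lift} and \eqref{eq:Z} give \eqref{eq:ratio}. The variance bound follows by expanding \eqref{eq:subg} at $s=0$.
\end{proof}

The next lemma compares a penalty that pulls $w$ toward a given value with a bounded linear tilt.

\begin{lemma}[Choice of Tilt]\label{lem:tilt}
Let $V$ be continuous and $1$-strongly convex, let $\Gamma$ be a positive integer, and let $a\in\R$. There is an integer $h$ with $|h|\le\Gamma$ such that
\[
Z(V-h(w-a))\le60\,\Gamma\,Z(V+\Gamma|w-a|).
\]
\end{lemma}

\begin{proof}
Let $\zeta(a')=Z(V+\Gamma|w-a'|)$. The function $V(z)+\Gamma|w(z)-a'|$ is jointly convex in $(z,a')$, and minimizing over $v$ preserves convexity. Hence $\log\zeta$ is concave by Pr\'ekopa's theorem. It is also $\Gamma$-Lipschitz. So there is $h_0\in[-\Gamma,\Gamma]$ with $\zeta(a')\le\zeta(a)e^{-h_0(a'-a)}$ for all $a'$.

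Put $V_0=V-h_0(w-a)$. Then $V+\Gamma|w-a'|\le V_0+h_0(a'-a)+2\Gamma|w-a'|$. By \eqref{eq:lift},
\[
\zeta(a)\ge\zeta(a')e^{h_0(a'-a)}\ge Z(V_0)\,\E_{V_0}e^{-2\Gamma|w-a'|}\qquad\text{for all }a'.
\]
By Chebyshev's inequality, $w$ lies within $2$ of $\E_{V_0}w$ with probability at least $1/2$. Some interval of length $1/\Gamma$ therefore has probability at least $1/(8\Gamma)$. Taking $a'$ to be its midpoint gives $Z(V_0)\le8e\Gamma\zeta(a)$.

Round $h_0$ up or down to an integer $h\in[-\Gamma,\Gamma]$ so that $(h-h_0)(\E_{V_0}w-a)\le0$. Then \eqref{eq:Z} gives $Z(V-h(w-a))\le eZ(V_0)$, and $8e^2<60$.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:gibbs}}

\begin{proof}
Write $s=\alpha-1$.

\textbf{Part (a).} By \eqref{eq:ratio} and \eqref{eq:subg}, $\int\pi_V(\pi_V/\pi_{V'})^s\le e^{s\kappa^2+s^2\kappa^2}$, as required.

For the other parts, the right side of \eqref{eq:aniso} is a seminorm $\mathsf N(z-z')$. The formula $g(z)=\inf_{z'\in K}\{g(z')+\mathsf N(z-z')\}$ extends $g$ to the whole space and preserves \eqref{eq:aniso}. Let $g_a(z)$ be the value of $g$ at $z$ with coordinate $w$ replaced by $a$. Then
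\begin{equation}\label{eq:freeze}
g\text{ is $2\kappa$-Lipschitz},\qquad g_a\text{ is $\gamma$-Lipschitz},\qquad|g-g_a|\le2\kappa|w-a|.
\end{equation}

\textbf{Part (b).} Let $\pi_b,z_b,\E_b$ refer to the potential $V-bw$, and let $\pi'_b=\pi_{V'-bw}$. Put
\[
\mu_b=\E_bw,\qquad Y_b(u)=w(z_b(u))-\mu_b,\qquad X_b(u)=g_{\mu_b}(z_b(u))-\E_bg_{\mu_b}.
\]
By \eqref{eq:ratio}, \eqref{eq:freeze} and the variance bound,
\begin{equation}\label{eq:b1}
\log\frac{\pi_b(u)}{\pi'_b(u)}\le X_b(u)+2\kappa|Y_b(u)|+2\sqrt2\kappa+4\kappa^2.
\end{equation}
Applying \eqref{eq:ratio} with $\phi=\mp w$ gives $\pi_be^{\pm Y_b}\le e\,\pi_{b\pm1}$. Hence $\pi_be^{|Y_b|}\le e(\pi_{b-1}+\pi_{b+1})$.

Give $(b,u)$ the joint law $\nu(b)\pi_b(u)$. Since $\nu(b)\le\nu(b\pm1)/\eta$, summing the last inequality against $\nu$ shows that $\E[e^{|Y_b(u)|}\mid u]\le2e/\eta$ for \emph{every} $u$. Thus $\E[|Y_b(u)|\mid u]\le\log(2e/\eta)$.

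We have $\pi'_\nu(u)/\pi_\nu(u)=\E[\pi'_b(u)/\pi_b(u)\mid u]$. Jensen's inequality, \eqref{eq:b1} and $\kappa\le1$ now give
\[
\log\frac{\pi_\nu(u)}{\pi'_\nu(u)}\le\E[X_b(u)\mid u]+\kappa(11+2\log(1/\eta)).
\]
Finally, $\E e^{s\E[X_b(u)\mid u]}\le\E e^{sX_b(u)}\le e^{s^2\gamma^2}$ by \eqref{eq:subg}. This proves (b).

\textbf{Part (c).} Let $\Gamma=2\kappa$ and $\bar\pi=\frac1{2\Gamma+1}\sum_{h=-\Gamma}^{\Gamma}\pi_{V'-hw}$. We first show that
\begin{equation}\label{eq:c0}
\Ren(\pi_V\|\bar\pi)\le5\log\Gamma+17+4\alpha\gamma^2.
\end{equation}
Let $\mu=\E_Vw$, and partition the outputs into the sets
\[
E_k=\{u:\Gamma(w(z_V(u))-\mu)\in[k-\tfrac12,k+\tfrac12)\},\qquad k\in\mathbb Z.
\]
Fix $k$ and put $a=\mu+k/\Gamma$. Take $h$ from Lemma~\ref{lem:tilt} applied to $V'$, and define
\[
\tilde V=V'-h(w-a),\qquad A=V'+\Gamma|w-a|,\qquad\bar g=\E_{\tilde V}g_a,\qquad f=g_a-\bar g.
\]
We bound the denominator and the numerator of $\pi_V=\pi_{V+\bar g}$ in turn.

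By \eqref{eq:freeze}, $V+\bar g\le A-f$. Since $2A^\flat\ge(A-f)^\flat+(A+f)^\flat$, Cauchy--Schwarz gives $Z(A)^2\le Z(A-f)Z(A+f)$. Since $A\ge\tilde V$, \eqref{eq:Z} gives $Z(A+f)\le Z(\tilde V+f)\le e^{\gamma^2}Z(\tilde V)$. By the choice of $h$,
\[
Z(V+\bar g)\ge Z(A-f)\ge(60\Gamma)^{-2}e^{-\gamma^2}Z(\tilde V).
\]
For $u\in E_k$, put $z=z_V(u)$ and $\tilde z=z_{\tilde V}(u)$. Then $|w(z)-a|\le1/(2\Gamma)$. Also $\tilde V(z)\ge\tilde V(\tilde z)+\frac12\|z-\tilde z\|^2$, because $\tilde z$ minimizes $\tilde V$ on the fiber over $u$. Therefore
\[
V^\flat(u)+\bar g\ge\tilde V(z)-f(z)-1\ge\tilde V^\flat(u)-f(\tilde z)-\gamma^2/2-1.
\]
Writing $X_k(u)=f(z_{\tilde V}(u))$ and $M=(60\Gamma)^2e^{1+3\gamma^2/2}$, we conclude that
\begin{equation}\label{eq:c1}
\pi_V\le Me^{X_k}\pi_{\tilde V}\le3\Gamma Me^{X_k}\bar\pi\qquad\text{on }E_k.
\end{equation}
By Cauchy--Schwarz, the first inequality in \eqref{eq:c1}, and \eqref{eq:subg} for $\tilde V$,
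\[
\int_{E_k}\pi_Ve^{sX_k}\le\pi_V(E_k)^{1/2}\Big(\int_{E_k}\pi_Ve^{2sX_k}\Big)^{1/2}\le\pi_V(E_k)^{1/2}M^{1/2}e^{(2s+1)^2\gamma^2/2}.
\]
On $E_k$ we have $|k|\le2\Gamma|w(z_V(u))-\mu|$, so $\sum_k(1+k^2)\pi_V(E_k)\le1+8\Gamma^2\le9\Gamma^2$. As $\sum_k(1+k^2)^{-1}<4$, Cauchy--Schwarz gives $\sum_k\pi_V(E_k)^{1/2}\le6\Gamma$. Summing over $k$,
\[
\int\pi_V(\pi_V/\bar\pi)^s\le(3\Gamma M)^s\cdot6\Gamma M^{1/2}e^{(2s+1)^2\gamma^2/2}.
\]
Since $s\ge1$, the divergence is at most $\log(18\Gamma^2)+\frac32\log M+(2\alpha+\frac12)\gamma^2$. This implies \eqref{eq:c0}.

Now apply \eqref{eq:c0} to each pair $(V-bw,V'-bw)$ and mix over $b\sim\nu$. For $|h|\le\Gamma$ we have $\nu(b)\le(1+\Gamma)^4\nu(b+h)$. So the mixture of the second arguments is pointwise at most $(1+\Gamma)^4\pi'_\nu$. Hence
\[
\Ren(\pi_\nu\|\pi'_\nu)\le5\log(2\kappa)+17+4\log(3\kappa)+4\alpha\gamma^2\le9\log\kappa+25+4\alpha\gamma^2.\qedhere
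\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

\begin{proof}
Fix neighbors differing on an admissible set $J$, a stage of scale $\kappa$, the earlier outputs, and the tilts. The slice and its reference measure are the same for both databases. Let $z$ be $\kappa$ times the vector of coordinates not yet fixed. In this variable both potentials are $1$-strongly convex, and the tilt is $-\langle b^q,z\rangle$. By Assumption~\ref{asp:block}, the difference $g$ of the potentials satisfies
\begin{equation}\label{eq:stage}
|g(z)-g(z')|\le\kappa\|z_J-z'_J\|+\kappa\sqrt{|J|/m}\,\|z-z'\|.
\end{equation}
The first term is absent once $J$ has been fixed. By Theorem~\ref{thm:gibbs}(a), a stage has divergence at most $4\alpha\kappa^2$ in general, and at most $\alpha\kappa^2|J|/m$ once $J$ has been fixed.

Let $\alpha_0=1+2\Lambda/\epsilon$. Then $3\le\alpha_0\le3\Lambda/\epsilon$ and $\alpha_0\kappa_\cS^2\le3\epsilon/200$. In both schedules, the squared scales of the stages after $\cS$ sum to at most $\frac43\kappa_\cS^2m/m_s$.

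\textbf{Sensitive changes.} Condition on all tilts. At order $\alpha_0$, the total divergence is at most $(4+\frac43)\alpha_0\kappa_\cS^2\le\epsilon/2$. Mixing and conversion give the guarantee $(\epsilon,\delta)$.

\textbf{Insensitive changes, joint model.} We may assume $t>0$. Take $\alpha=1+2\Lambda/\epsilon_\cU\le\alpha_0$. The total divergence is at most
\[
4\alpha(\kappa_\cS^2+\kappa_\cU^2)\le0.06\epsilon+0.04\epsilon_\cU\le\epsilon_\cU/2.
\]
Conversion gives $(\epsilon_\cU,\delta)$.

\textbf{Insensitive changes, single-feature model.} Let $J=\{j\}$ with $t_j>0$, and put $r=r_j$ and $\alpha=\alpha_0$. By mixing, we may condition on the tilts of all other features and absorb them into the potentials. Let $P,P'$ be the two output laws.

If $r\ge1$, let $P_1,P'_1$ be these laws conditioned on $\xi_j=1$. The law $\mathrm{Pow}$ has mass $(\pi^4/45-1)^{-1}>1/2$ at zero. So, given $\xi_j=1$, all the $\tilde b^q_j$ vanish with probability at least $2^{-r}$, and the algorithm then runs as if $\xi_j=0$. Hence $\kappa_r^{-2}P_1\le P\le2^rP_1$, and likewise for $P'$. It follows that
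\begin{equation}\label{eq:switch}
\Ren(P\|P')\le\Ren(P_1\|P'_1)+2r\log2+2\log\kappa_r\le\Ren(P_1\|P'_1)+3\cdot2^r.
\end{equation}
If $r\le0$, put $P_1=P$ and $P'_1=P'$.

Under $P_1$ and $P'_1$, the variables $b^q_j$ are independent across stages. Given the history, each stage $q\le r$ is therefore a mixture as in Theorem~\ref{thm:gibbs}(b) or (c). By \eqref{eq:stage}, its parameters are $\kappa=\kappa_q$ and $\gamma=\kappa_q/\sqrt m$. Composition leaves three contributions.
\begin{itemize}
\item The stage $\cS$, the stages $q>r$, and all the $\gamma^2$ terms contribute at most
\[
4\alpha\kappa_\cS^2+\frac{4\alpha}m\sum_{q\le Q}\kappa_q^2\le10\alpha\kappa_\cS^2\le\epsilon/4.
\]
\item Let $r_0=\min\{r,0\}$. The scales are distinct powers of two, so the remaining terms from (b) sum to at most
\[
\sum_{q\le r_0}\kappa_q\Big(13+6\log\frac{\kappa_r}{\kappa_q}\Big)\le\kappa_{r_0}\Big(35+12\log\frac{\kappa_r}{\kappa_{r_0}}\Big).
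\]
If $r\le0$, this is at most $35\cdot2^r$. If $r\ge1$, then $\kappa_0=1$ and $\log\kappa_r\le2^r$, so it is at most $30\cdot2^r$.
\item If $r\ge1$, the scales $\kappa_1,\dots,\kappa_r$ are integers. The remaining terms from (c) sum to at most $\sum_{q=1}^r(9\cdot2^q+25)\le31\cdot2^r$.
\end{itemize}
Together with \eqref{eq:switch} and $2^r\le\epsilon_j/256$, these give
\[
\Ren(P\|P')\le\epsilon/4+64\cdot2^r\le\epsilon_j/2.
\]
Conversion adds $\epsilon/2\le\epsilon_j/2$, which gives $(\epsilon_j,\delta)$. This suffices, since $\epsilon_j\le\epsilon/d(\cD,\cD')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

The following lemma is standard (see \cite{GLL}); we include its short proof.

\begin{lemma}\label{lem:energy}
Let $\phi$ be bounded and convex on a compact convex set of dimension $k$, and suppose that it attains its minimum. If $u$ has density proportional to $e^{-\phi}$, then $\E\phi(u)\le\min\phi+k$.
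\end{lemma}

\begin{proof}
Translate so that $\min\phi=\phi(0)=0$. For $0<s<1$ we have $\phi(su)\le s\phi(u)$, so $\int e^{-s\phi}\le s^{-k}\int e^{-\phi}$. Jensen's inequality gives $(1-s)\E\phi\le-k\log s$. Let $s\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Consider stage $q$ in the variable $z$ of Appendix~\ref{app:privacy}, and condition on the history and the tilts. Write the potential as $V=V_0-\langle b^q,\cdot\rangle$, where $V_0$ is the rescaled $\kappa_q^2H$. Let $z^*$ minimize $V_0$ on the slice. For $u\sim\pi_V$, let $\hat z=z_V(u)$ and $\Delta=V_0(\hat z)-V_0(z^*)$.

Lemma~\ref{lem:energy} gives $\E V(\hat z)\le V(z^*)+|I_q|$. By strong convexity,
\[
\langle b^q,\hat z-z^*\rangle\le\|b^q\|^2+\tfrac14\|\hat z-z^*\|^2\le\|b^q\|^2+\Delta/2.
\]
Thus $\E\Delta\le2(|I_q|+\|b^q\|^2)$. The point $\hat z$ corresponds to a point of the next slice. So this stage raises the minimum of $H$ over the current slice by at most $\Delta/\kappa_q^2$.

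Summing over the stages gives $\E H(\vartheta)\le\min H+2W$. The regularizer lies between $0$ and $\lambda^2D^2/2=W/2$. Therefore
\[
\E R(\theta^{priv})\le\frac G{\lambda n}\cdot\frac52W=\frac52\cdot\frac{GD\sqrt W}n.
\]
It remains to bound $W$. For the joint schedule,
\[
W\le\frac{2m_s}{\kappa_\cS^2}+\frac{200\,m_u(t^2\Lambda+t\epsilon)}{\epsilon^2},
\]
which proves \eqref{eq:joint}.

For the single-feature schedule, $\mathrm{Geo}(\eta)$ has second moment $2\eta/(1-\eta)^2\le8\eta$ when $\eta\le1/2$, and $\mathrm{Pow}$ has second moment at most $2$. So a feature $j$ of level $r$ contributes at most
\[
\kappa_r^{-2}+\sum_{q\le\min\{r,0\}}\frac{4\kappa_q}{\kappa_r^3}+2\kappa_r^{-2}\sum_{1\le q\le r}\kappa_q^{-2}\le10\kappa_r^{-2}
\]
to $W$. There are three cases.
\begin{itemize}
\item If $r=Q$, then $\kappa_r^{-2}\le4m_s/(m\kappa_\cS^2)$.
\item If $r<Q$ and $r\le0$, then $\epsilon_j<512$ and $\kappa_r^{-2}\le(512/\epsilon_j)^2$.
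\item If $1\le r<Q$, then $\kappa_r^{-2}=2^{-2^{r+1}}\le2^{-\epsilon_j/256}$.
\end{itemize}
In the last two cases $\kappa_r^{-2}\le C\epsilon_j^{-2}e^{-\epsilon_j/512}$, using $\log2>1/2$ in the third. Hence
\[
W\le C\epsilon^{-2}\Big(m_s\Lambda+\sum_{j\in\cU}t_j^2e^{-\epsilon_j/512}\Big),
\]
which proves \eqref{eq:single}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{Helper Lemmas}

Call two laws \emph{$(a,\beta)$-close} if $P(E)\le e^aP'(E)+\beta$ for all $E$, and also with $P,P'$ exchanged. A chain of $k$ steps, each $(\epsilon',\delta)$-close, has $(k\epsilon',ke^{(k-1)\epsilon'}\delta)$-close endpoints. This is group privacy.

\begin{lemma}[Testing and Tracing]\label{lem:test}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\xi$ be a uniform sign and let $Y\in[-1,1]$. If the laws of $Y$ given $\xi=\pm1$ are $(a,1/2)$-close, then $\E[1-\xi Y]\ge e^{-a}/2$.
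\item[(ii)] Let $a\ge0$ and $T\le2p$. If $\PP(T>\tau)\le e^{a-\tau^2/(2p)}+\beta$ for all $\tau\ge0$, then $\E T\le2\sqrt{p(a+1)}+2p\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $\E[\xi Y]$ is at most the TV distance of the two laws. For $(a,\beta)$-close laws, this distance is at most $1-2(1-\beta)/(1+e^a)$. For (ii), integrate the tail over $[0,2p]$, using the bound $1$ below $\sqrt{2pa}$. This gives $\E T\le\sqrt{2pa}+\sqrt{\pi p/2}+2p\beta$.
\end{proof}

For an output $\cM\in[-1,1]^p$ and a vector $\Sigma\in\R^p$, put $\Reg=\|\Sigma\|_1-\langle\cM,\Sigma\rangle$. Let $p_0=10^4$.

\begin{lemma}[Fingerprinting with Small or Large Budget]\label{lem:fp}
Let $p\ge p_0$, $0<\epsilon'\le p/p_0$ and $\delta\le(10n)^{-2}$. Let $\cM$ map $n$ rows from $\{\pm1\}^p\cup\{0\}$ to $[-1,1]^p$. Suppose that replacing one row by zero gives $(\epsilon',\delta)$-close output laws. Then some input, with row sum $\Sigma$, has
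\[
\E\Reg\ge cp\min\big\{n,\sqrt{p(\Lambda_p+\epsilon')}/\epsilon'\big\}.
\]
\end{lemma}

\begin{proof}
Set
\[
k=\min\Big\{n,\Big\lceil\frac{\Lambda_p}{p_0\epsilon'}\Big\rceil\Big\},\qquad a=k\epsilon',\qquad N=\min\Big\{\Big\lfloor\frac nk\Big\rfloor,\Big\lfloor\frac1{24}\sqrt{\frac p{a+1}}\Big\rfloor\Big\}.
\]
Since $a+1\le3p/p_0$, we have $N\ge1$. Draw $\mu$ uniformly from $[-1,1]^p$. Given $\mu$, draw $Y^1,\dots,Y^N\in\{\pm1\}^p$ with all entries independent and $\E[Y^i\mid\mu]=\mu$. The input has $k$ copies of each $Y^i$, and its other rows are zero.

Let $T_i=\langle\cM,Y^i-\mu\rangle$. Differentiating the likelihood gives
\[
\E\Big[\cM_j\sum_i(Y^i_j-\mu_j)\Bigm|\mu\Big]=(1-\mu_j^2)\,\partial_{\mu_j}\E[\cM_j\mid\mu].
\]
Integration by parts then gives $\sum_i\E T_i=2\E\langle\cM,\mu\rangle$. Hence
\begin{equation}\label{eq:fp}
\E\Big\langle\cM,\sum_iY^i\Big\rangle=(1+N/2)\sum_i\E T_i.
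\end{equation}
If the copies of $Y^i$ are replaced by zero, the output is independent of $Y^i$ given $\mu$. Hoeffding's inequality and group privacy thus give $\PP(T_i>\tau)\le e^{a-\tau^2/(2p)}+\beta$, where $\beta=k\delta^{1-1/p_0}$. Note that $N\beta\le n\delta^{1-1/p_0}\le1/24$. Lemma~\ref{lem:test}(ii) and the choice of $N$ give $\sum_i\E T_i\le p/12+p/12$. So \eqref{eq:fp} is at most $Np/4$.

On the other hand, $\E\|\sum_iY^i\|_1\ge N\E\|\mu\|_1=Np/2$. Thus $\E\Reg\ge kNp/4$. If $N=\lfloor n/k\rfloor$, then $kN\ge n/2$. Otherwise $k<n$, so $a\ge\max\{\Lambda_p/p_0,\epsilon'\}\ge1/p_0$. In that case
\[
kN\ge\frac k{48}\sqrt{\frac p{a+1}}\ge c\,\frac{\sqrt{p(\Lambda_p+\epsilon')}}{\epsilon'}.\qedhere
\]
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Feature distributions.} Let $\cX=\cX_\cS\times\cX_\cU$ with $\cX_\cS=\{0,\pm(2m_s)^{-1/2}\}^{m_s}$, and suppose $1\in\cS$. Define $\cX_\cU$ and a function $\rho$ on it as follows.
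\begin{itemize}
\item In the joint model, $\cX_\cU=\{0\}\cup\{\pm(2m_u)^{-1/2}\}^{m_u}$, with $\rho(0)=t$ and $\rho=-t$ elsewhere.
\item In the single-feature model, $\cX_\cU=\{\pm\mathbf e_j/\sqrt2:j\in\cU\}$, with $\rho(\pm\mathbf e_j/\sqrt2)=\pm t_j$. Here $\mathbf e_j$ is a standard basis vector.
\end{itemize}
Let $X^\cU$ be uniform. Given $X^\cU$, let $X^{(1)}=0$ with probability $(1+\rho(X^\cU))/2$, and let its other two values be equally likely. The other sensitive coordinates are independent and uniform. This law has full support, and $\|x\|\le1$ on $\cX$.

Consider an admissible insensitive change from $x$ to $x'$, and a conditioning set $I$. If $1\in I$, or if $I$ contains no changed coordinate, the two conditional laws of $X^\cS$ agree. Otherwise each conditioning determines $\rho$, and the TV distance is $|\rho(x^\cU)-\rho(x'^\cU)|/2$. So $d=t$ when the insensitive block is set to zero in the joint model. Likewise $d=t_j$ when the sign of feature $j$ is flipped in the single-feature model. These values are also the quantities $TV(j)$ of \cite{WZC} in the respective models.

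\textbf{Part (a).} For $J\in\{\cS,\cU\}$ of size $p$, take
\[
\ell=-L\langle\theta_J,x^J\rangle,\qquad\Theta=\{\theta:\|\theta_J\|_\infty\le D/\sqrt p,\ \theta_{J^c}=0\}.
\]
Hold the features outside $J$ fixed. With rows $\sqrt{2p}\,x_i^J$ and $\cM=\sqrt p\,\theta_J/D$, the utility gap equals $LD\,\Reg/(\sqrt2np)$.

For $J=\cS$ we obtain, in both models,
\begin{equation}\label{eq:sens}
R^*\ge cLD\min\{1,\sqrt{m_s\Lambda_{m_s}}/(n\epsilon)\}.
\end{equation}
If $m_s\ge p_0$, this is Lemma~\ref{lem:fp} with $\epsilon'=\epsilon$. If $m_s<p_0$, let $k=\min\{n,\lceil1/\epsilon\rceil\}$ rows equal $\xi(1,\dots,1)$ for a uniform sign $\xi$, and let the rest be zero. The two output laws are $(2,1/2)$-close. Lemma~\ref{lem:test}(i) gives $\E\Reg\ge ckp$, which implies \eqref{eq:sens} because $m_s\Lambda_{m_s}\le p_0^2$.

For $J=\cU$, suppose first that $m_ut\ge p_0$. Then Lemma~\ref{lem:fp} applies with $\epsilon'=\epsilon/t$, and gives
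\[
R^*\ge cLD\min\big\{1,\sqrt{m_u(t^2\Lambda_{m_u}+t\epsilon)}/(n\epsilon)\big\}.
\]
If $m_ut<p_0$, then $m_u(t^2\Lambda_{m_u}+t\epsilon)\le2p_0^2$, and the same bound follows from \eqref{eq:sens}. The larger of the two bounds gives (a).

\textbf{Part (b).} Since $n\ge2m/\epsilon$, the minimum in \eqref{eq:sens} equals its second entry. It remains to treat the sum, and we may ignore features with $t_j=0$. Take labels in $\{0,1\}$ and $\ell=-Ly\langle\theta_\cU,x^\cU\rangle$. Let $\Theta$ be the box $|\theta_j|\le D_j$, where $D_j=0$ on $\cS$, $D_j$ is proportional to $t_je^{-\epsilon_j}$ on $\cU$, and $\sum_jD_j^2=D^2$.

Draw independent uniform signs $\xi_j$. For each $j$, include $k_j=\lceil t_j/\epsilon\rceil$ records with $x^\cS=0$, $x^\cU=\xi_j\mathbf e_j/\sqrt2$ and $y=1$. These number at most $2m/\epsilon\le n$. Pad with fixed records of label $0$.

Flipping $\xi_j$ takes $k_j$ changes of feature $j$, and $(k_j-1)\epsilon_j\le1$. So the resulting output laws are $(1+\epsilon_j,1/2)$-close. By Lemma~\ref{lem:test}(i),
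\[
\E R=\frac L{\sqrt2n}\sum_jk_j\E[D_j-\xi_j\theta_j]\ge\frac{cL}{n\epsilon}\sum_jD_jt_je^{-\epsilon_j}=\frac{cLD}{n\epsilon}\sqrt{\sum_jt_j^2e^{-2\epsilon_j}}.
\]

\textbf{Part (c).} Put $a=\min\{m,\log n\}/400$. If $a<1$, the claim follows from \eqref{eq:sens}. Otherwise set
\[
k=\lfloor a/\epsilon\rfloor\ge1,\qquad N=\lfloor m/(400a)\rfloor\ge1,\qquad\eta=e^{-a}/\sqrt m.
\]
Take labels $y\in\{\pm1\}^m$, the box $\Theta=[-D/\sqrt m,D/\sqrt m]^m$, and the loss
\[
\ell(\theta;(x,y))=-\frac Lm\Big(\sum_{i\in\cS}x^{(i)}\Big)\langle\theta,y\rangle.
\]
This loss satisfies Example~\ref{ex:wzc} with $B=C_1=C_2=1$.

For a class of sets of VC dimension $v$, a sample of size $O(v/\eta^2)$ estimates the probabilities of all its members within $\eta$, with positive probability \cite{LLS}. Apply this to halfspaces in $\R^m$ and the uniform law on $\{\pm1\}^m$, and add the negatives of the sampled points. With Hoeffding's inequality, this gives a symmetric list $\mathcal C$ of at most $Cm^2e^{2a}$ sign vectors such that
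\begin{equation}\label{eq:code}
\PP_{Y\sim\mathcal C}(\langle z,Y\rangle>\tau)\le e^{-\tau^2/(2m)}+\eta\qquad(z\in[-1,1]^m,\ \tau\ge0).
\end{equation}

Form $N$ groups of records. For each entry $y$ of $\mathcal C$, every group has $k$ records with label $y$. The total is at most $Cm^3n^{1/200}/\epsilon\le n$, by the assumption on $n$. In group $i$, choose an entry $Y^i$ of $\mathcal C$ uniformly and independently, and give its $k$ records the sensitive part $(2m_s)^{-1/2}(1,\dots,1)$. All other records, including padding, have $x^\cS=0$. The insensitive features are fixed. With $\cM=\sqrt m\,\theta/D$ and $\Sigma=k\sum_iY^i$, the utility gap is
\[
R=\frac{LD\sqrt{m_s/2}}{nm^{3/2}}\,\Reg.
\]

Setting the sensitive parts of group $i$ to zero takes $k$ sensitive changes and makes the database independent of $Y^i$. By group privacy and \eqref{eq:code}, $T_i=\langle\cM,Y^i\rangle$ satisfies the hypothesis of Lemma~\ref{lem:test}(ii) with $p=m$ and $\beta=e^a\eta+ke^a\delta\le2/\sqrt m$. Hence $\E T_i\le7\sqrt{ma}$, and $\sum_i\E T_i\le\frac7{20}m\sqrt N$.

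Since $\mathcal C$ is symmetric, each coordinate of $\sum_iY^i$ is a sum of $N$ independent uniform signs. Such a sum has second moment $N$ and fourth moment at most $3N^2$, so by H\"older's inequality its mean absolute value is at least $\sqrt{N/3}$. Thus $\E\Reg\ge km\sqrt N/5$. Finally $k\sqrt N\ge c\sqrt{am}/\epsilon$, so $\E R\ge cLD\sqrt{m_sa}/(n\epsilon)$, as claimed.
\end{proof}

\end{document}
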